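# On the Capacity of an Oversampled Photon-counting Receiver with Dead Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the peak-limited Poisson channel whose receiver samples merging pulses of width $\tau$ every $T_s$ seconds. Jiang, Gong, Wang and Xu found its capacity for $T_s\ge\tau$, where the channel is memoryless. For $T_s<\tau$ it has intersymbol interference. For every $T_s\le\tau$ we give an upper bound as the root of an explicit scalar equation. We prove that this bound equals the capacity when the background radiation is zero and the peak power exceeds an explicit threshold. For $T_s=\tau/2$, the threshold is $\ln(27/4)$ photons per sampling interval. A version of the bound with background radiation recovers the known capacity at $T_s=\tau$. Above the threshold, it also gives the leading term of the loss caused by a weak background. Finally, let $T_s\to0$ and then let the peak power $A$ grow. For every fixed background $\Lambda_0$, the capacity is asymptotic to $2e^{-\Lambda_0\tau}\ln(A\tau)/\tau$, and for $\Lambda_0=0$ we determine it up to a vanishing error.

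## I. Introduction

In optical links with heavy path loss, such as ultraviolet scattering links [1], the receiver sees individual photons. Their arrival times form a Poisson process. When all these times are recorded, the capacity is given by the classical results of Kabanov, Davis and Wyner [2]–[4].

A real detector turns each photon into a pulse of positive width, and overlapping pulses cannot be separated. The effect of dead time on information rates has been studied for photon counts [5] and for detector arrays [6]. Wang [7] obtained low-power asymptotics for a different, discrete-time model, in which the output stays at zero for a fixed period after each detection.

The closest work is that of Jiang, Gong, Wang and Xu [8]. Their Theorem 11 gives the capacity of the sampled pulse train for $T_s=\tau$, and the case $T_s>\tau$ follows by scaling. The multiple-access extension [9] also assumes $T_s\ge\tau$. Faster sampling is considered in [10] for the detection of on-off keying. We know of no earlier capacity formula for $T_s<\tau$, where one photon can affect several samples.

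This paper extends the capacity theorem of [8] to $T_s\le\tau$, without requiring $\tau/T_s$ to be an integer. The converse holds for all peak powers and backgrounds. It is exact at $T_s=\tau$. It is also exact for every $T_s<\tau$ when the background is zero and the peak power is above a threshold. We then derive the weak-background and high-power asymptotics. They show that the ceiling of one bit per dead time in [8] is due to the sampling rate.

Our strategy is to bound the capacity by a test output distribution and then show that some input produces it. This goes back to Muroga [11]. Test distributions for channels with memory are developed in [12], [13]. Exact capacities have been obtained by checking positivity of an input distribution for POST channels [14] and sticky channels [15]. Our positivity proof adapts the induction of the Lovász local lemma [16], with the constant of Shearer [17]. The new ingredients are the test distribution itself and an inequality for Poisson processes conditioned to hit a family of intervals.

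Section II sets up the model, and Section III states the capacity theorem. Section IV treats the asymptotic regimes, Section V gives numerical values, and Section VI concludes. The proofs are in the appendices.

## II. System Model

### A. Signal Model

We use the model of [8], with information measured in nats. The transmitter chooses a waveform $0\le\Lambda(t)\le A$, where $A>0$. Photons arrive as a Poisson process of intensity $\lambda(t)=\Lambda(t)+\Lambda_0$. The sample $Z_i$ is $1$ if the *window*
$$J_i=(iT_s-\tau,\ iT_s)$$
contains a photon, and is $0$ otherwise. Throughout, $T_s\le\tau$ and
$$m=\lfloor\tau/T_s\rfloor,\qquad \delta=(m+1)T_s-\tau\in(0,T_s].$$
In particular, $\delta=T_s$ when $\tau/T_s$ is an integer. Almost surely, each photon hits $m$ or $m+1$ consecutive windows.

The window endpoints cut the time axis into *cells* of lengths $\delta$ and, if it is positive, $T_s-\delta$. An intensity is *on-off* if on each cell it is constantly $\Lambda_0$ or constantly $A+\Lambda_0$. The output depends only on which cells are occupied, and cells are occupied independently. Hence the output law of any waveform is a mixture of output laws of on-off waveforms, and on-off waveforms suffice.

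### B. The Capacity and the Block Channel

As in [8], the capacity $C_{T_s,\tau}$ is the limit of the maximal mutual information per unit time, without feedback. With on-off inputs the channel is a finite-state channel that forgets its initial state in finitely many steps. The limit therefore exists and is the operational capacity [18, Secs. 4.6 and 5.9].

A photon hits only windows among $J_1,\dots,J_\ell$, where $\ell\ge m$, when it lies in
$$I_\ell=(0,d_\ell),\qquad d_\ell=(\ell+1)T_s-\tau.$$
For any set $R$ of $\ell$ consecutive samples, let $I(R)$ be the corresponding translate of $I_\ell$.

The *block channel* keeps only the photons in $I_n$ and outputs $Y=(Z_1,\dots,Z_n)$. Let $c_n$ be its capacity. Discarding the other photons affects only the first $m$ and last $m$ samples, so
$$C_{T_s,\tau}=\lim_{n\to\infty}\frac{c_n}{nT_s}.\tag{1}$$

A *run* is a maximal set of consecutive ones. The output lies in the set $\mathcal Y_n$ of binary strings whose runs all have length at least $m$. For an intensity $\lambda$ on $I_\ell$, put
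$$w_\ell(\lambda)=e^{\int_{I_\ell}\lambda}\;\mathbb P\{\text{the photons in }I_\ell\text{ hit all of }J_1,\dots,J_\ell\}.$$
The output is $y$ exactly when all photons lie in the disjoint intervals $I(R)$ of its runs and hit every window of these runs. Thus
$$W_\lambda(y)=e^{-\int_{I_n}\lambda}\,w_y(\lambda),\qquad w_y(\lambda)=\prod_{\text{runs }R\text{ of }y}w_{|R|}(\lambda|_{I(R)}).\tag{2}$$

## III. Capacity for Sampling Time $T_s\le\tau$

For the constant intensity $A$, the weights are explicit. Let $S_n=e^{Ad_n}$ for $n\ge m$, and $S_n=1$ for $-1\le n<m$. Summing (2) over $y$ and splitting at the first zero gives
$$w_n(A)=S_n-S_{n-1}-\sum_{\ell=m}^{n-1}w_\ell(A)S_{n-\ell-1}.\tag{3}$$
Define
$$f_\ell=\frac{Aw_\ell'(A)}{w_\ell(A)},\qquad v_\ell=w_\ell(A)e^{-f_\ell}.\tag{4}$$
Here $f_\ell$ is the conditional mean number of photons in a run of length $\ell$, and $0<v_\ell\le1$ (Appendix C). Let $z$ be the unique root in $(0,1)$ of
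$$z+\sum_{\ell\ge m}v_\ell z^{\ell+1}=1,\qquad\text{and put}\qquad U=\frac1{T_s}\ln\frac1z.\tag{5}$$

For $\Lambda_0>0$ and real $\kappa$, we also use
$$v_\ell(\kappa)=\max_{\lambda\text{ on-off}}\ w_\ell(\lambda)\exp\Big(\frac{d}{d\epsilon}\ln w_\ell\big(\lambda+\epsilon(\kappa-\lambda)\big)\Big|_{\epsilon=0}\Big),\tag{6}$$
which is a maximum over a finite set. For any positive sequence $v$, write
$$\Gamma(v)=\inf\Big\{r:\ e^{-r}+\sum_{\ell\ge m}v_\ell e^{-(\ell+1)r}\le1\Big\}.$$
Finally, let $\theta_m=\ln\big((m+1)^{m+1}/m^m\big)$ for $m\ge2$, and let $\theta_1=\theta_2=\ln(27/4)$.

**Theorem 1.** *Let $0<T_s\le\tau$ and $A>0$.*

1. *For every $\Lambda_0\ge0$, we have $C_{T_s,\tau}\le U$.*
2. *If $\Lambda_0=0$ and $A\delta\ge\theta_m$, then*
$$C_{T_s,\tau}=U.$$
3. *If $\Lambda_0>0$, then $C_{T_s,\tau}\le\Gamma(v(\kappa))/T_s-\kappa$ for every real $\kappa$.*
4. *Let $T_s=\tau$, with $A$ arbitrary. Part 1 is an equality if $\Lambda_0=0$, and part 3 is an equality for a suitable $\kappa$ if $\Lambda_0>0$. The value is that of [8, Theorem 11].*

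**Remark 1.** For $T_s=\tau/m$ with $m\ge2$, the threshold is met as soon as $AT_s\ge1+\ln(m+1)$. We do not claim that the threshold is the smallest possible.

The proof has two main steps. Put $\Xi_n(v)=\sum_{y\in\mathcal Y_n}\prod_{\text{runs }R}v_{|R|}$, with $\Xi_{-1}=\Xi_0=1$.

**Step 1** bounds the block capacity.

**Proposition 1.** *For all $\Lambda_0\ge0$, we have $c_n\le\ln\Xi_n(v)$. For $\Lambda_0>0$, we also have $c_n\le\ln\Xi_n(v(\kappa))-\kappa d_n$.*

*Proof:* See Appendix A-A.

**Step 2** attains the bound at every block length. For $x\in\mathcal Y_n$, let $\Lambda_x$ equal $A$ on the intervals $I(R)$ of the runs of $x$, and zero elsewhere.

**Proposition 2.** *If $\Lambda_0=0$ and $A\delta\ge\theta_m$, then some distribution on the waveforms $\Lambda_x$ has mutual information exactly $\ln\Xi_n(v)$.*

*Proof:* See Appendix A-B.

For any positive sequence $v$, we have $\Xi_{n+n'+1}\ge\Xi_n\Xi_{n'}$ and, as power series,
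$$\sum_{n\ge-1}\Xi_nt^{n+1}=\Big(1-t-\sum_\ell v_\ell t^{\ell+1}\Big)^{-1}.$$
Hence $n^{-1}\ln\Xi_n(v)\to\Gamma(v)$. Parts 1–3 now follow from (1) and the two propositions. Part 4 is proved in Appendix A-C.

## IV. Asymptotic Properties of the Capacity

### A. Low Background Radiation

Define
$$\mu^*=\frac1{AT_s}\cdot\frac{\sum_{\ell\ge m}f_\ell v_\ell z^{\ell+1}}{z+\sum_{\ell\ge m}(\ell+1)v_\ell z^{\ell+1}}.\tag{7}$$
This is the limiting duty cycle of the input in Proposition 2, as shown in Appendix B-A.

**Theorem 2.** *Fix $T_s\le\tau$ and $A$ with $A\delta\ge\theta_m$. As $\Lambda_0\to0$,*
$$C_{T_s,\tau}=U-\big(1-\mu^*+o(1)\big)\,\Lambda_0\ln\frac1{\Lambda_0\tau}.$$

*Proof:* See Appendix B-A.

### B. Large Peak Power

**Theorem 3.** *Fix $T_s\le\tau$ and let $\Lambda_0=0$. Then $\lim_{A\to\infty}C_{T_s,\tau}=T_s^{-1}\ln(1/z_m)$, where $z_m\in(0,1)$ solves $z^{m+1}=(1-z)^2$.*

*Proof:* See Appendix B-B.

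This limit is not monotone in the sampling rate. It is about $1.32/\tau$ for $\tau/T_s=1.9$, and about $1.12/\tau$ for $\tau/T_s=2$.

### C. Large Sampling Rate

Let $C^-$ and $C^+$ be the lower and upper limits of $C_{T_s,\tau}$ as $T_s\to0$. Let $W_0$ be the Lambert function, the inverse of $x\mapsto xe^x$ on $[0,\infty)$.

**Theorem 4.** *Fix $\tau$ and let $A\to\infty$.*

1. *For $\Lambda_0=0$,*
$$\tau C^\pm=2W_0\Big(\frac{A\tau}{2e}\Big)+O\Big(\frac{\ln^2(A\tau)}{\sqrt{A\tau}}\Big).$$
2. *For every fixed $\Lambda_0\ge0$,*
$$\tau C^\pm=2e^{-\Lambda_0\tau}\ln(A\tau)+O(\ln\ln(A\tau)).$$

*Proof:* See Appendix B-C.

The factor $2$ counts the two edges of a pulse. The factor $e^{-\Lambda_0\tau}$ is the probability that the background leaves an edge visible.

## V. Numerical Results

Table I evaluates (3)–(5) and Theorem 3 for zero background. A dash means that the threshold condition fails. At $A\tau=10$, three samples per dead time nearly double the capacity found in [8].

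**Table I.** Capacity in nats per dead time for $\Lambda_0=0$.

| Receiver | $A\tau=4$ | $A\tau=6$ | $A\tau=10$ | $A\tau\to\infty$ |
|---|---|---|---|---|
| $T_s=\tau$ [8] | 0.65 | 0.68 | 0.69 | 0.69 |
| $T_s=\tau/2$ | 0.87 | 1.01 | 1.10 | 1.12 |
| $T_s=\tau/3$ | – | – | 1.34 | 1.44 |
| Ideal counter [2]–[4] | 1.47 | 2.21 | 3.68 | $\infty$ |

## VI. Conclusion

We have found the capacity of the oversampled receiver for zero background and $A\delta\ge\theta_m$, together with the leading correction for a weak background. When the sampling rate is unrestricted, the capacity grows logarithmically with the peak power for every fixed background. For $T_s<\tau$, the exact capacity remains open below the threshold and for a fixed positive background. The upper bounds of Theorem 1 apply in both cases.

## Appendix A. Proofs of the Main Results on the Capacity

We use the notation and lemmas of Appendix C, which can be read first. Put $a=AT_s$, $b=A\delta$ and
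$$\mathcal J_\ell=\{J_i\cap I_\ell:1\le i\le\ell\}.$$
Then $w_\ell(\lambda)=w(\mathcal J_\ell,\lambda)$, $f_\ell=f(\mathcal J_\ell,A)$ and $\ln v_\ell=\psi(\mathcal J_\ell,A)$, where $A$ denotes the constant intensity on $I_\ell$. Also,
$$|J_i\cap I_\ell|=\min\{iT_s,\ (\ell+1-i)T_s,\ \tau,\ d_\ell\}.\tag{8}$$
This length is always at least $\delta$, and is at least $T_s$ when $\ell>m$.

### A. Proof of Proposition 1

For any output law $Q$, we have $c_n\le\max_\lambda D(W_\lambda\|Q)$, where $\lambda$ ranges over on-off intensities.

Let $\Lambda_0>0$ and take $Q(y)=\prod_Rv_{|R|}(\kappa)/\Xi_n(v(\kappa))$. Write $\partial$ for the derivative at $\lambda$ in the direction $\kappa-\lambda$. Differentiating $\sum_yw_y(\lambda)=e^{\int\lambda}$ gives
$$\mathbb E[\partial\ln w_Y]=\kappa d_n-\int\lambda.$$
By (2) and (6),
$$D(W_\lambda\|Q)=\mathbb E[\ln w_Y+\partial\ln w_Y-\ln Q(Y)]-\kappa d_n\le\ln\Xi_n(v(\kappa))-\kappa d_n.$$

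Now let $\Lambda_0=0$ and take
$$Q(y)=\prod_Rv_{|R|}\Big/\Xi_n(v).\tag{9}$$
Conditioning the photon count on $Y$ gives $\int\lambda=\mathbb E\sum_Rf(\mathcal J_{|R|},\lambda|_{I(R)})$, where the sum is over the runs of $Y$. Therefore
$$D(W_\lambda\|Q)=\ln\Xi_n(v)-\mathbb E\sum_R\Big[\psi(\mathcal J_{|R|},A)-\psi(\mathcal J_{|R|},\lambda|_{I(R)})\Big].\tag{10}$$
Every bracket is nonnegative by Lemma 2(a).

Finally, the output with background is the bitwise OR of the background-free output and an independent string. By data processing, the bound $\ln\Xi_n(v)$ holds for every $\Lambda_0$. ∎

### B. Proof of Proposition 2

For $1\le i\le n-m+1$, *block $i$* is the set of samples $\{i,\dots,i+m-1\}$. For a set $B$ of block indices, let $y(B)\in\mathcal Y_n$ be the indicator of the union of these blocks. Put
$$f(y)=\sum_{\text{runs }R\text{ of }y}f_{|R|},\qquad u(B)=e^{-f(y(B))},\qquad\alpha=\frac1{m+1}.$$

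**Adding one block.** We claim that if block $i$ is not contained in $y(B)$, then
$$u(B\cup\{i\})\le\alpha(1-\alpha)^m\,u(B).\tag{11}$$
Runs have length at least $m$. So the new block creates a run, extends one run on one side, or fills the gap between two runs. Write $f_\ell=Ad_\ell+\pi_\ell$.

Let $R'$ be the new run and $\mathcal J'$ its family of truncated windows. Suppose an old run $R\subsetneq R'$ shares its left end with $R'$. The family of $R$ consists of $\mathcal J'|I(R)$ and of windows that reach the right end of $I(R)$. The latter all contain the last truncated window of $R$, which has mass at least $b$. Lemma 2(c) therefore gives
$$\pi(\mathcal J'|I(R))\ge\pi_{|R|}-\eta(b).\tag{12}$$
By symmetry, the same holds if $R$ and $R'$ share their right end.

*Case 1: a new run.* Then $f$ increases by $f_m\ge b$.

*Case 2: an extension,* say to the right. The last truncated window of $R'$ has length $T_s$ and is disjoint from $I(R)$. By (8), it contains no other member of $\mathcal J'$. Lemma 2(b) and (12) show that $f$ increases by at least $a+\eta(a)-\eta(b)$. This is at least $b$, because $s+\eta(s)$ is increasing and $a\ge b$.

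*Case 3: two runs $R_1,R_2$ are joined.* Take a sample $j$ in the gap. The intervals $I(R_1)$, $J_j$, $I(R_2)$ are disjoint and lie in $I(R')$, and $\mathcal J'|J_j=\{J_j\}$. By Lemma 2(b) and (12), $f$ increases by at least
$$A\tau+\eta(A\tau)-2\eta(b).$$
For $m\ge2$ this is at least $b$, since $A\tau\ge2b$ and $e^b\ge3$. For $m=1$ it is at least $b-\eta(b)\ge\frac{19}{23}\ln\frac{27}4>\ln4$.

In every case the increase is at least $\ln((m+1)^{m+1}/m^m)$, which proves (11).

**Positivity.** For sets $B,F$ of block indices, define
$$M(B,F)=\sum_{S\subseteq F}(-1)^{|S|}u(B\cup S).$$
If some block of $F$ is contained in $y(B)$, the terms cancel in pairs and $M(B,F)=0$. We prove the following for all $B$, by induction on $|F|$:

- (i) $M(B,F)\ge0$.
- (ii) $M(B\cup\{i\},F)\le\alpha M(B,F)$ whenever $i$ exceeds every element of $F$ and block $i$ is not contained in $y(B)$.

For $F=\emptyset$, (i) is clear and (ii) follows from (11). Otherwise let $j=\max F$ and $F'=F\setminus\{j\}$. Then
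$$M(B,F)=M(B,F')-M(B\cup\{j\},F').$$
This is zero if block $j$ is contained in $y(B)$. Otherwise, by the induction hypothesis, it lies between $(1-\alpha)M(B,F')$ and $M(B,F')$. This proves (i). Iterating, for every initial segment $F_0$ of $F$ we get
$$M(B,F)\le M(B,F_0).\tag{13}$$
If no block of $F$ is contained in $y(B)$, we also get
$$M(B,F)\ge(1-\alpha)^{|F\setminus F_0|}M(B,F_0).\tag{14}$$

To prove (ii), put $B'=B\cup\{i\}$. We may assume that no block of $F$ is contained in $y(B')$. Let $s$ be the first sample of the run of $y(B')$ containing block $i$. Every $j\in F$ then satisfies $j<s$. Let $F_0=\{j\in F:j<s-m\}$, so that $|F\setminus F_0|\le m$.

The blocks of $F_0$ end before sample $s-1$. That sample, if present, is zero in both $y(B)$ and $y(B')$, and the two strings agree before it. Hence $u(B'\cup S)/u(B\cup S)=u(B')/u(B)$ for all $S\subseteq F_0$. By (13), (11) and (14),
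$$M(B',F)\le M(B',F_0)\le\alpha(1-\alpha)^mM(B,F_0)\le\alpha M(B,F).$$
This completes the induction.

**The input distribution.** Let $B(x)$ be the set of all blocks contained in $x$, and put $\nu(x)=M(B(x),B(x)^c)\ge0$. We have $M(B,B^c)=0$ unless $B$ is of the form $B(x)$. Inclusion–exclusion therefore gives
$$\sum_{x\ge y}\nu(x)=e^{-f(y)}\qquad(y\in\mathcal Y_n),$$
where the order is coordinatewise. Send $\Lambda_x$ with probability
$$P_X(x)=\nu(x)\,e^{\int\Lambda_x}\big/\Xi_n(v).$$
By (2), $W_{\Lambda_x}(y)=e^{-\int\Lambda_x}w_y(A)\mathbf 1\{y\le x\}$. Thus
$$\sum_xP_X(x)W_{\Lambda_x}(y)=\frac{w_y(A)e^{-f(y)}}{\Xi_n(v)}=Q(y),$$
with $Q$ as in (9). In particular, $P_X$ sums to one. Under $\Lambda_x$, the intensity equals $A$ on $I(R)$ for every output run $R$. All brackets in (10) vanish, so $I(X;Y)=\ln\Xi_n(v)$. ∎

### C. Proof of Part 4 of Theorem 1

For $T_s=\tau$, the cells are the windows, and $w_\ell=\prod_i(e^{x_i}-1)$, where $x_i$ are the cell masses. Let $p_j=1-e^{-(jA+\Lambda_0)\tau}$ for $j=0,1$, and let $h_b$ be the binary entropy. Choose $g$ and $\kappa$ by
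$$g=-\frac{h_b(p_1)-h_b(p_0)}{p_1-p_0},\qquad\kappa\tau=h_b(p_0)+gp_0=h_b(p_1)+gp_1.$$
Let $\Lambda_0>0$. A cell of mass $x$ and occupation probability $p\in\{p_0,p_1\}$ contributes
$$\ln(e^x-1)+\frac{\kappa\tau-x}p=\frac{\kappa\tau-h_b(p)}p=g$$
to the logarithm of (6). So $v_\ell(\kappa)=e^{g\ell}$. For $\Lambda_0=0$ we have $\kappa=0$, and the same computation gives $v_\ell=e^{g\ell}$.

In both cases the bound reads $\tau C_{\tau,\tau}\le\ln(1+e^g)-\kappa\tau$. By the mean value theorem, $\hat p=e^g/(1+e^g)$ equals $(1-\mu)p_0+\mu p_1$ for some $\mu\in(0,1)$. The bound then equals
$$h_b(\hat p)-(1-\mu)h_b(p_0)-\mu h_b(p_1).$$
This is the rate of independent on-off symbols with duty cycle $\mu$, as in [8]. ∎

## Appendix B. Proofs of the Asymptotic Results

### A. Proof of Theorem 2

Choose the time unit so that $T_s=1$, and put $A'=A+\Lambda_0$. The letter $K$ denotes constants depending only on $A$ and $\tau$.

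**Duty cycle.** For the input of Proposition 2,
$$\mathbb E\int\Lambda_X=\mathbb E_Qf(Y)=\frac d{d\epsilon}\ln\Xi_n\big((v_\ell e^{\epsilon f_\ell})_\ell\big)\Big|_{\epsilon=0}.$$
Lemma 2(c) gives $f_\ell\le(A+1)\ell$. By the implicit function theorem, $\Gamma((v_\ell e^{\epsilon f_\ell})_\ell)$ is differentiable at $\epsilon=0$, with derivative $A\mu^*$. The functions $n^{-1}\ln\Xi_n$ are convex in $\epsilon$, so their derivatives converge to this value. Hence the duty cycle tends to $\mu^*$. By dominated convergence in (5) and (7), $\mu^*$ is continuous in $A$.

**Achievability part.** Draw $X$ from the distribution of Proposition 2 for peak power $A'$, and transmit with amplitude $A$. Let $Y'$ be the output produced by all photons in the on-cells. Then $I(X;Y')/n\to U(A')$, and $U(A')\ge U(A)$ by Lemma 2(a).

Let $\mathcal D$ be the set of occupied off-cells. There are at most $2n$ cells, and each affects at most $m+1$ samples. So
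$$H(Y'|Y)\le2n\,h_b\Big(\frac{\mathbb E|\mathcal D|}{2n}\Big)+(m+1)\ln2\cdot\mathbb E|\mathcal D|.$$
Moreover, $\limsup_n\mathbb E|\mathcal D|/n\le(1-\mu^*(A'))\Lambda_0$. The lower bound follows from $I(X;Y)\ge I(X;Y')-H(Y'|Y)$.

**Converse part.** Fix $\varepsilon\in(0,1)$ and put
$$\sigma=(1-\varepsilon)\ln(1/\Lambda_0),\qquad\kappa=\sigma\Lambda_0,\qquad s=e^\sigma\Lambda_0=\Lambda_0^\varepsilon.$$
Then $\Lambda_0=o(\kappa)$ and $\kappa\le s$. Fix $\ell$ and an on-off $\lambda$, and write $\mathcal J=\mathcal J_\ell$. By (19), the logarithm of the expression maximized in (6) is
$$\Psi=\psi(\mathcal J,\lambda)+\kappa\int_{I_\ell}\rho.$$
Call a member of $\mathcal J$ *dark* if all its cells are off. Each point lies in at most $m+1$ windows. So for a family with no dark member, Lemma 2(c) gives $\rho\le K$ and $f(\mathcal J)-f(\mathcal J^t)\le K$. In particular, (20) gives
$$\psi(\mathcal J,A')\le\ln v_\ell+K\Lambda_0\ell.\tag{15}$$

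*Case 1: no window is dark.* By Lemma 2(a) and (15), $\Psi\le\ln v_\ell+K\kappa\ell$.

Now fix $\ell$ and the on-off pattern, and let $\lambda^0$ be its intensity at $\Lambda_0=0$. If $\psi(\mathcal J,\lambda^0)<\ln v_\ell$, then $\Psi<\ln v_\ell$ for small $\Lambda_0$.

Otherwise $\psi$ is constant on the segment from $\lambda^0$ to $A$. By (20) and the equality case of Lemma 1, $P(\mathcal J^t,A)=P(\mathcal J,A)$ for $t$ in every off-cell. Every occupancy pattern has positive probability under $A$, so the hitting event does not depend on the off-cells. Thus $\rho$ is the same at $\lambda^0$ as at $A$, and $\int\rho=f_\ell/A$ there. For such patterns, including the all-on pattern,
$$\Psi=\ln v_\ell+\kappa f_\ell/A+o(\kappa).$$

*Case 2: some window is dark.* Let $E$ be the hitting event, and let $N_{\rm off}$ count the photons in off-cells. The conditional intensity is $\lambda\rho$, and $f(\mathcal J,\lambda)\le K\ell$ by Lemma 2(c). Hence
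$$\kappa\int\rho\le\sigma\,\mathbb E[N_{\rm off}|E]+K\kappa\ell.$$
Let $\tilde\lambda$ equal $s$ on off-cells and $A'$ on on-cells. Then $\mathbb E[\mathbf 1_Ee^{\sigma N_{\rm off}}]\le e^{s\ell}P(\mathcal J,\tilde\lambda)$. Jensen's inequality yields
$$\Psi\le\ln P(\mathcal J,\tilde\lambda)-\pi(\mathcal J,\lambda)+Ks\ell\le Ks\ell.\tag{16}$$

Let $k\ge1$ be the largest number of pairwise disjoint dark windows. The greedy algorithm for intervals gives $k$ points that meet all dark windows. Delete every window containing one of these points, and call the remaining family $\mathcal J'$. At most $(m+1)k$ windows are deleted, and $\mathcal J'$ has no dark member. We have
$$\begin{aligned}
P(\mathcal J,\tilde\lambda)&\le(Ks)^kP(\mathcal J',\tilde\lambda),\\
\ln P(\mathcal J',\tilde\lambda)&\le\ln P(\mathcal J',\lambda)+Ks\ell,\\
\pi(\mathcal J,\lambda)&\ge\pi(\mathcal J',\lambda),\\
\psi(\mathcal J',\lambda)&\le\psi(\mathcal J',A')\le\psi(\mathcal J,A')+Kk.
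\end{aligned}$$
For the first line, each of $k$ disjoint dark windows must contain a photon. By the multivariate Mecke formula [19, Ch. 4], $P(\mathcal J,\tilde\lambda)$ is at most $(s\tau)^k$ times the largest probability of hitting $\mathcal J'$ after $k$ given points are added. Lemma 2(c) bounds this probability by $K^kP(\mathcal J',\tilde\lambda)$. The second line follows from (19) and $\rho\le K$. The third follows from Lemma 1, and the fourth from Lemma 2(a) and (c).

Combining these bounds with (15) and (16) gives $\Psi\le\ln v_\ell+k\ln(Ks)+Ks\ell$.

*Conclusion.* For small $\Lambda_0$, the two cases give
$$v_\ell\le v_\ell(\kappa)\le v_\ell e^{K\kappa\ell}\quad(\ell\le1/s),\qquad v_\ell(\kappa)\le e^{Ks\ell}\quad(\text{all }\ell).$$
For fixed $\ell$, they give $v_\ell(\kappa)=v_\ell(1+\kappa f_\ell/A+o(\kappa))$.

Take $r=\ln(1/z)+c\kappa$ with $c>\mu^*$. In the sum below, the terms with $\ell>1/s$ contribute $o(\kappa)$, because $z<1$. Dominated convergence for the other terms shows that
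$$\frac1\kappa\Big(e^{-r}+\sum_\ell v_\ell(\kappa)e^{-(\ell+1)r}-1\Big)\longrightarrow(\mu^*-c)\Big(z+\sum_\ell(\ell+1)v_\ell z^{\ell+1}\Big)<0.$$
Part 3 of Theorem 1 now gives $C_{T_s,\tau}\le U-(1-c)\kappa$ for small $\Lambda_0$. Let $c\downarrow\mu^*$ and $\varepsilon\downarrow0$. ∎

### B. Proof of Theorem 3

By (8) and Lemma 2(c),
$$\big((1-e^{-b})e^{-\eta(b)}\big)^\ell\le v_\ell\le1.$$
So $v_\ell\to1$ as $A\to\infty$, and the left side of (5) converges on $(0,1)$ to $z+z^{m+1}/(1-z)$. These functions are strictly increasing, so the root converges to $z_m$. Part 2 of Theorem 1 applies for all large $A$. ∎

### C. Proof of Theorem 4

Choose the time unit so that $\tau=1$. Put $c=2W_0(A/(2e))$, so that $e^{c/2}=A/(ec)$.

**Converse for part 1.** Let $\gamma=(1-e^{-a})e^{-\eta(a)}$. For $\ell>m$, the first and last members of $\mathcal J_\ell$ have length $T_s$, and they are disjoint if $\ell\ge m+2$. By (8) and Lemma 2(a) and (b), we have $v_m,v_{m+1}\le\gamma$, and $v_\ell\le\gamma^2$ for $\ell\ge m+2$. Substituting in (5) gives
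$$e^{U}\le z^{-(m+1)}\le\Big(1+\frac\gamma{1-z}\Big)^2.$$
If $U\ge c$, then $1-z\ge1-e^{-cT_s}$. Since $\gamma\sim AT_s/e$ as $T_s\to0$,
$$C^+\le2\ln\Big(1+\frac A{ec}\Big)=c+O(c/A).$$

**Converse for part 2.** Work in the block channel, with $T=d_n$ and $A\ge1$. Group all photons into maximal clusters whose consecutive gaps are less than $1$. The first and last photons of the clusters determine the output.

Let $\mathcal V$ be the set of signal photons that begin or end a cluster. At most $T+1$ signal photons have no signal photon in the preceding unit of time. Apart from at most one near the boundary, each of them begins a cluster with probability $e^{-\Lambda_0}$. The same holds for ends of clusters. Thus $\mathbb E|\mathcal V|\le2e^{-\Lambda_0}T+O(1)$.

Give the receiver the background photons, which are independent of the input. Also give it $\mathcal V$, and a four-valued label on each of these photons saying whether it begins or ends a cluster. Conditioned on the input and the background, the density of $\mathcal V$ with respect to a unit-rate Poisson process is at most $A^{|\mathcal V|}e^T$. This holds because $\mathcal V$ is a subset of a Poisson process of intensity at most $A$. Therefore
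$$c_n\le\mathbb E|\mathcal V|\ln A+T+(\mathbb E|\mathcal V|+\Lambda_0T)\ln4.$$
So $C_{T_s,\tau}\le2e^{-\Lambda_0}\ln A+O(1)$, uniformly in $T_s$.

**A timing bound.** Both lower bounds place information in edge times that are observed after an exponential delay, as in the timing channel of [20].

Let $X$ be uniform on a set of volume $V$ in $\mathbb R^{2k}$, and let $\hat X$ be computed from the output. Put $e_i=\pm(\hat X_i-X_i)$, with fixed signs. Suppose that all $e_i\ge0$ on an event $G$, and that $\mathbb E[\mathbf 1_Ge_i]\le1/A+T_s$. Then
$$I(X;\hat X)\ge\mathbb P(G)\ln(VA^{2k})-2k(1+AT_s)-\ln2.\tag{17}$$
Indeed, $I(X;\hat X)\ge\mathbb E\ln\big(Vq(X|\hat X)\big)$ for every conditional density $q$. Take $q$ to be the equal mixture of the uniform density and $\prod_iAe^{-Ae_i}\mathbf 1\{e_i\ge0\}$.

Below, $X_1<\dots<X_{2k}$ are ordered independent uniform points of $(0,D)$. Thus $V=D^{2k}/(2k)!$, and every spacing has density at most $2k/D$. Frames are used independently, and their lengths are rounded up to multiples of $T_s$.

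**Achievability for part 1.** Take $k=\lceil\sqrt A\rceil$ and $D=2k/c$. In a frame of length $D+k$, transmit $A$ on the pulses
$$(X_{2j-1}+j-1,\ X_{2j}+j-1),\qquad1\le j\le k.$$
Different frames do not interfere. Let $G$ be the event that every pulse contains a photon and is shorter than $1$, and that $X_{2j+1}-X_{2j}>T_s$ for all $j<k$. Then
$$\mathbb P(G^c)\le k(c/A+e^{-c}+cT_s).$$
On $G$ there are exactly $k$ runs. They locate the first and last photon of each pulse to within $T_s$. Rounding these times towards the inside of the pulse gives estimates as required in (17).

Stirling's formula gives $\ln(VA^{2k})=k(c+4)-O(\ln k)$. As $T_s\to0$, the information per frame is therefore at least
$$k(c+2)-O(\ln k+k^2c^2/A).$$
The frame length tends to $k(c+2)/c$. Hence $C^-\ge c-O(\ln^2A/\sqrt A)$.

**Achievability for part 2.** Take $k=1$ and $D=1/\ln A<1$. In a frame of length $1+D$, transmit $A$ on $(0,X_1)$ and on $(1+X_2,1+D)$. Keep only the samples taken in $[1,1+D]$, which depend on this frame alone.

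Let $G$ be the event that the frame has no background photon, both pulses contain a signal photon, and $X_2-X_1>T_s$. Then
$$\mathbb P(G)\ge e^{-\Lambda_0(1+D)}\Big(1-\frac4{AD}-\frac{2T_s}D\Big).$$
On $G$, the zero samples locate the last photon of the first pulse and the first photon of the second pulse to within $T_s$. Applying (17) with $V=D^2/2$ gives $C^-\ge2e^{-\Lambda_0}\ln A-O(\ln\ln A)$. ∎

## Appendix C. Auxiliary Lemmas

Consider a Poisson process on $\mathbb R$ with integrable intensity $\lambda$, and let $N$ be its number of points. Let $\mathcal J$ be a finite family of bounded open intervals, each of positive *mass* $\int_J\lambda$. Let $E$ be the event that every member of $\mathcal J$ is hit, and let $P(\mathcal J,\lambda)$ be its probability. Define
$$w=e^{\int\lambda}P,\qquad f=\mathbb E[N|E],\qquad\pi=f-\int\lambda,\qquad\psi=\ln w-f=\ln P-\pi.$$
Let $\mathcal J^t$ consist of the members that do not contain $t$. Let $\mathcal J|L$ consist of the members contained in an interval $L$.

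Put $\eta(s)=s/(e^s-1)$. This function is decreasing and at most $1$, while $s+\eta(s)$ is increasing. For the empty family $\pi=0$, and for a single interval of mass $s$ we have $\pi=\eta(s)$.

Expanding by the number of points gives
$$w=\sum_{k\ge0}\frac1{k!}\int\mathbf 1\{t_1,\dots,t_k\text{ hit all of }\mathcal J\}\prod_i\lambda(t_i)\,dt_i.\tag{18}$$
Hence the derivative in a direction $h$ is
$$\partial_h\ln w=\int h\rho,\qquad\rho(t)=\frac{w(\mathcal J^t,\lambda)}{w(\mathcal J,\lambda)}=\frac{P(\mathcal J^t,\lambda)}{P(\mathcal J,\lambda)}.\tag{19}$$
The expansion also shows that the intensity conditioned on $E$ is $\lambda\rho$. In particular,
$$f=\int\lambda\rho=\frac d{dr}\ln w(\mathcal J,r\lambda)\Big|_{r=1}.$$

**Lemma 1.** *For every $t$, we have $f(\mathcal J^t,\lambda)\le f(\mathcal J,\lambda)$. Equality implies $P(\mathcal J^t,\lambda)=P(\mathcal J,\lambda)$.*

*Proof:* Let $E_s$ be the event that all members with right endpoint at most $s$ are hit. Let $g(s)$ be the mean number of points before $s$, given $E_s$. Let $\xi_s$ be the last point before $s$, or $-\infty$ if there is none. Put $G(s)=1+g(s)$ and $G(-\infty)=0$.

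Given $\xi_r=s>-\infty$, the points before $s$ are still Poisson. A member with right endpoint in $(s,r]$ is then hit exactly when it contains $s$. Consequently,
$$\mathbb E[\text{number of points before }r\mid E_r,\xi_r]=G(\xi_r).$$
The same holds with $E_r$ replaced by the event $E_{r-}$ that all members with right endpoint less than $r$ are hit.

We claim that $g(s)-\int_{-\infty}^s\lambda$ is nondecreasing. It is constant between consecutive right endpoints, so we use induction over these endpoints. At such an endpoint $r$, we have $E_r=E_{r-}\cap\{\xi_r>l\}$ for some $l<r$. By the induction hypothesis, $G$ is nondecreasing on $[-\infty,r)$. Conditioning on $\xi_r>l$ therefore cannot decrease the mean of $G(\xi_r)$. So $g(r)\ge g(r-)$, which proves the claim.

Let $\xi=\xi_t$, and let $\zeta$ be the first point after $t$, or $+\infty$ if there is none. Let $\tilde G$ be the mirror-image version of $G$, which is nonincreasing. Condition on all of $\mathcal J^t$ being hit. Then $\xi$ and $\zeta$ are independent, and the mean of $N$ given both is $G(\xi)+\tilde G(\zeta)$.

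The remaining members contain $t$. So the indicator that they are all hit is a function $\chi(\xi,\zeta)$, nondecreasing in $\xi$ and nonincreasing in $\zeta$. With an independent copy $(\xi',\zeta')$,
$$\begin{aligned}
2\,\mathbb E[\chi]\,\big(f(\mathcal J)-f(\mathcal J^t)\big)={}&\mathbb E\big[(G(\xi)-G(\xi'))(\chi(\xi,\zeta)-\chi(\xi',\zeta))\big]\\
&+\mathbb E\big[(\tilde G(\zeta)-\tilde G(\zeta'))(\chi(\xi,\zeta)-\chi(\xi,\zeta'))\big].
\end{aligned}$$
Both integrands are nonnegative, which proves the inequality.

By the claim, $G(\xi)\ne G(\xi')$ almost surely on $\{\xi\ne\xi'\}$, and likewise for $\tilde G$. Equality therefore forces $\chi$ to be almost surely constant. Since $\mathbb E\chi=P(\mathcal J)/P(\mathcal J^t)>0$, the constant is $1$. ∎

**Lemma 2.**

*(a) $\psi(\mathcal J,\lambda)$ is nondecreasing in $\lambda$.*

*(b) For disjoint open intervals $L_1,\dots,L_k$, we have $\pi(\mathcal J)\ge\sum_i\pi(\mathcal J|L_i)$. In particular, $\pi\ge0$ and $\psi\le0$.*

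*(c) If an interval $J$ has mass $s>0$, then*
$$P(\mathcal J\cup\{J\})\ge(1-e^{-s})P(\mathcal J),\qquad\pi(\mathcal J\cup\{J\})\le\pi(\mathcal J)+\eta(s).$$

*Proof:* (a) Exchange the derivative in direction $h$ with the scaling derivative that gives $f$. By (19),
$$\partial_hf=\int h(t)\rho(t)\big(1+f(\mathcal J^t)-f(\mathcal J)\big)\,dt.$$
Therefore
$$\partial_h\psi=\int h(t)\rho(t)\big(f(\mathcal J)-f(\mathcal J^t)\big)\,dt.\tag{20}$$
By Lemma 1, this is nonnegative for $h\ge0$.

(b) A member contained in no $L_i$ contains a point outside $\bigcup_iL_i$. Applying Lemma 1 at such points removes exactly these members and does not increase $\pi$. The remaining families depend on disjoint parts of the process, so their values of $\pi$ add. The case $k=0$ gives $\pi\ge0$.

(c) Let $\lambda^\circ$ equal $\lambda$ outside $J$ and zero on $J$. The probability that $J$ is empty, given $E$, is
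$$r=\frac{w(\mathcal J,\lambda^\circ)}{w(\mathcal J,\lambda)}=e^{-s}\frac{P(\mathcal J,\lambda^\circ)}{P(\mathcal J,\lambda)}\le e^{-s}.$$
This proves the first inequality. If $r=0$, the second is immediate. Otherwise, part (a) gives $f(\mathcal J,\lambda)-f(\mathcal J,\lambda^\circ)\le\ln(1/r)$. Moreover,
$$f(\mathcal J,\lambda)=(1-r)f(\mathcal J\cup\{J\},\lambda)+rf(\mathcal J,\lambda^\circ).$$
Hence
$$f(\mathcal J\cup\{J\},\lambda)-f(\mathcal J,\lambda)\le\frac{r\ln(1/r)}{1-r}=\eta\big(\ln(1/r)\big)\le\eta(s).\qquad∎$$
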